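# A sharp relaxation threshold for long steps in the visco-resolvent algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The visco-resolvent algorithm finds a zero of $A+B$ that is also a fixed point of a mapping $S$. It uses steps $\lambda<2\alpha$, where $A$ is $\alpha$-inverse strongly monotone. Suppose that $S$ is a proximal mapping, $B$ is a subdifferential and the averaging weight is a constant $\beta\in(0,1)$. A scalar example rules out $\lambda\ge 2\alpha/(1-\beta)$. Under the usual conditions on the other parameters, we prove that the algorithm converges strongly on every solvable problem, for all steps below this bound, if and only if $\beta\le(\sqrt3-1)/2$. For larger $\beta$ we construct divergent examples from a linear operator and two polyhedral cones. If $S$ is applied after the resolvent instead, the threshold is $1/2$. More generally, consider $m\ge2$ proximal steps, at least one of which follows the forward step. The threshold is then $1/m$ for every order except that of the visco-resolvent algorithm.

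*Keywords:* Monotone operator, proximal mapping, resolvent, step size, counterexample.

*2020 MSC:* 47H05, 47H09, 47J25, 65J15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given an $\alpha$-inverse strongly monotone mapping $A:C\to H$, a maximal monotone operator $B$ with domain in $C$, and a nonexpansive mapping $S:C\to C$, we look for a point $x$ with

$$0\in Ax+Bx,\qquad x=Sx. \tag{1.1}$$

Variational inequalities and convex feasibility problems are special cases. Takahashi, Takahashi and Toyoda [14] solved (1.1) by the iteration

$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\big(\alpha_n\bar x+(1-\alpha_n)J^B_{\lambda_n}(x_n-\lambda_nAx_n)\big), \tag{1.2}$$

where $\bar x\in C$. To reach the minimum norm solution without projecting onto $C$, Li, Kang and Zhu [8] moved $S$ in front of the forward step. Their visco-resolvent algorithm is

$$x_{n+1}=\beta_nx_n+(1-\beta_n)J^B_{\lambda_n}\big(\alpha_n\gamma f(x_n)+(1-\alpha_n)Sx_n-\lambda_nASx_n\big), \tag{1.3}$$

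where $\gamma f$ is a contraction. Both convergence theorems keep the steps in a compact subinterval of $(0,2\alpha)$. We ask how far this interval can be extended when $\beta_n\equiv\beta\in(0,1)$.

**Remark 1.1.** Take $H=\mathbb R$, $A=I/\alpha$, $B=0$, $f=0$ and $\lambda_n\equiv\lambda$ in (1.3). If $S=-I$ and $\lambda\ge2\alpha$, then $|x_{n+1}|\ge(1+(1-\beta)\alpha_n)|x_n|$. Since the theorems assume $\sum\alpha_n=\infty$, no extension is possible for general nonexpansive $S$. If $S=I$, the same inequality holds for $\lambda\ge2\alpha/(1-\beta)$. So for projections and other proximal mappings the most one can hope for is

$$0<\lambda<\frac{2\alpha}{1-\beta}. \tag{1.4}$$

**Remark 1.2.** Steps beyond $2\alpha$ have been obtained from composition rules for conically averaged mappings; see Giselsson and Moursi [4], Bartz, Dao and Phan [1], and Cegielski [3]. For one forward step and $m$ firmly nonexpansive mappings in any order, [1, Theorem 2.7 and Proposition 2.9] give weak convergence of the relaxed iteration, without a viscosity term, when

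$$\lambda<2\alpha\,\frac{1+m\beta}{1+(m-1)\beta}.$$

This is the best earlier bound that we know for such compositions. It is strictly smaller than the bound in (1.4), and for $m=2$ it stays below $3\alpha$. For Douglas–Rachford splitting, subdifferential structure is known to enlarge the admissible parameter set; see [11] and its references.

To compare different orders, we study

$$x_{n+1}=\beta x_n+(1-\beta)RJ^B_{\lambda_n}\big(\alpha_n\gamma f(x_n)+(1-\alpha_n)Sx_n-\lambda_nASx_n\big). \tag{1.5}$$

Here $B$ is a subdifferential, and $S=S_k\cdots S_1$ and $R=R_l\cdots R_2$ are possibly empty products of proximal mappings. Thus $k\ge0$ backward steps precede the forward step and $l\ge1$ follow it. We assume $m=k+l\ge2$. Algorithm (1.3) is the case $(k,l)=(1,1)$, and the order used in (1.2) is $(0,2)$. Put

$$\beta_*=\frac{\sqrt3-1}{2}=0.366\ldots,\qquad 
\beta_{k,l}=\begin{cases}\beta_*,&(k,l)=(1,1),\\ 1/m,&\text{otherwise.}\end{cases}$$

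We prove that the whole range (1.4) is admissible, for all solvable problems of this class, exactly when $\beta\le\beta_{k,l}$. In particular, for proximal $S$ and subdifferential $B$, algorithm (1.3) allows all steps below $(2+2/\sqrt3)\alpha\approx3.15\alpha$ at $\beta=\beta_*$. Algorithm (1.2) allows all steps below $4\alpha$ at $\beta=1/2$. For $\beta_*<\beta\le1/2$, there are data and parameters for which (1.2) converges and (1.3) diverges. Affine mappings $S$ cannot produce this difference.

The convergence proof uses multipliers of Zames–Falb type [10, 15, 16], which Lessard, Recht and Packard [7] applied to optimization algorithms. The idea of turning the absence of a multiplier into a cyclic orbit appears in [6, 12], and related cycles appear in [5]. Our contribution is an explicit multiplier and an explicit counterexample that meet at the same constant.

## 2. Preliminaries

A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. We write $J^B_\lambda=(I+\lambda B)^{-1}$, $F(S)$ for the fixed point set of $S$, and $P_K$ for the metric projection onto $K$.

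A *proximal mapping* is a mapping $(I+\partial\phi)^{-1}$, with $\phi$ proper, convex and lower semicontinuous. It is nonexpansive, it is the gradient of a convex function, and its fixed points are the minimizers of $\phi$. The graph of $\partial\phi$ is sequentially closed in the weak $\times$ strong topology.

A real matrix is *doubly hyperdominant* if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. Principal submatrices inherit this property. The first lemma is classical, and we include its short proof.

**Lemma 2.1** ([10, 15]). *Let $\phi:H\to[0,\infty]$ be convex with $\phi(0)=0$, and let $p_n\in\partial\phi(v_n)$ for $0\le n\le N$. If $\Gamma$ is doubly hyperdominant, then $\sum_{n,j}\Gamma_{nj}\langle p_n,v_j\rangle\ge0$.*

*Proof.* By the subgradient inequality,

$$\sum_j\Gamma_{nj}\langle p_n,v_j\rangle=\Big(\sum_j\Gamma_{nj}\Big)\langle p_n,v_n\rangle-\sum_{j\ne n}\Gamma_{nj}\langle p_n,v_n-v_j\rangle\ge\sum_j\Gamma_{nj}\phi(v_j).$$

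Sum over $n$ and use the column sums. ∎

From now on $r=1-\beta$. Fix $N\ge0$, and consider sequences $v=(v_n)_{n\le N}$ in $H$ that vanish for $n<0$. Write $\|v\|_2$ for the $\ell^2$ norm, and set

$$(Zv)_n=v_{n-1},\qquad E=I-\beta Z,\qquad E^{-1}=\sum_{j\ge0}\beta^jZ^j.$$

Given $\kappa>0$ and $0\le c_j\le\beta^j$ for $j\ge1$, define

$$[v,p]=\kappa\sum_{n\le N}\langle v_n,p_n\rangle+\sum_{j<n\le N}c_{n-j}\langle v_n-v_j,p_n-p_j\rangle,\qquad |v|=[v,v]^{1/2}.$$

The sums include negative indices. The norms $|\cdot|$ and $\|\cdot\|_2$ are equivalent, uniformly in $N$. Shifting the indices gives

$$|Zv|^2+\kappa\|v_N\|^2\le|v|^2,\qquad\text{and hence}\qquad |Ev|\ge r|v|. \tag{2.1}$$

Since $\|v-Z^jv\|_2\le j\|v-Zv\|_2$, we also have

$$\sum_{j<n\le N}c_{n-j}\|v_n-v_j\|^2\le\Big(\sum_{j\ge1}j^2\beta^j\Big)\|v-Zv\|_2^2. \tag{2.2}$$

Finally, $[v,p]=\sum L_{nj}\langle p_n,v_j\rangle$, where the symmetric matrix $L=(L_{nj})_{n,j\le N}$ is given by

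$$L_{nj}=-c_{|n-j|}\quad(n\ne j),\qquad L_{nn}=\kappa+\sum_{j\ge1}c_j+\sum_{j=1}^{N-n}c_j.$$

All its row and column sums equal $\kappa$. The forms $[v,Ep]$ and $[E^{-1}v,p]$ have the matrices $E^TL$ and $LE^{-1}$.

**Lemma 2.2.** *Let $\tau>0$, and make one of the following choices:*

(I) *$\kappa=r^2$, $c_1=\beta$, and $c_j=0$ for $j\ge2$;*

(II) *$\kappa=\tau$ and $c_j=\beta^j$ for all $j$, provided that $\beta\le\beta_*$.*

*Then $\Gamma=r^2LE^{-1}+\tau L$ is doubly hyperdominant, with column sums at least $\tau\kappa$. In case (II), $E^TL$ is doubly hyperdominant as well.*

*Proof.* The claims about sums follow from $L\mathbf 1=\kappa\mathbf 1$, $E\mathbf 1=r\mathbf 1$, $E^T\mathbf 1\ge0$ and the nonnegativity of the entries of $E^{-1}$. It remains to check the off-diagonal signs.

Put $\Lambda=LE^{-1}$, so that $\Lambda_{nj}=\sum_{i=j}^NL_{ni}\beta^{i-j}$. This is nonpositive for $j>n$. For $j<n$ we have $\Lambda_{nj}=-c_{n-j}+\beta\Lambda_{n,j+1}$. Since $c_1=\beta$, all off-diagonal entries are nonpositive once $\Lambda_{nn}\le1$. Now

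$$\Lambda_{nn}=\kappa+\sum_{j\ge1}c_j+\sum_{j=1}^{N-n}c_j(1-\beta^j)\le\kappa+\sum_{j\ge1}c_j(2-\beta^j).$$

In case (I) the right side is $r^2+\beta(2-\beta)=1$.

In case (II), first replace $\kappa$ by $0$. The right side becomes $(2\beta+\beta^2)/(1-\beta^2)$, which is at most $1$ exactly when $\beta\le\beta_*$. Restoring $\kappa=\tau$ adds $r^2\tau\beta^{n-j}$ to $r^2\Lambda_{nj}$ for $j<n$. This is outweighed by $\tau L_{nj}=-\tau\beta^{n-j}$.

Still in case (II), the last row of $E^TL$ is that of $L$. For $n<N$, the entry $(E^TL)_{nj}=L_{nj}-\beta L_{n+1,j}$ equals $-\beta^{n-j}(1-\beta^2)$ if $j<n$, equals $-\beta-\beta L_{jj}$ if $j=n+1$, and vanishes if $j>n+1$. ∎

**Lemma 2.3.** *Let $T:\mathbb R^d\to\mathbb R^d$ be positively homogeneous and commute with an orthogonal matrix $\Pi$. Suppose that $\Pi^{-1}T$ agrees with a matrix $Q$ near a point $x^*\ne0$. Suppose also that $Qx^*=\sigma x^*$ with $\sigma>1$, and that the other $d-1$ eigenvalues of $Q$ have modulus less than $1$. Then there are $\delta>0$ and a nonempty open set $O$ such that every sequence with*

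$$x_0\in O,\qquad\|x_{n+1}-Tx_n\|\le\delta(1+\|x_n\|)$$

*grows at least geometrically in norm.*

*Proof.* Write $\Pi^{-n}x_n=s_nx^*+z_n$, with $z_n$ in the complementary invariant subspace of $Q$. Give that subspace a norm $\|\cdot\|_*$ in which $Q$ is nonexpansive. By homogeneity, $\Pi^{-1}T=Q$ on a cone $\{sx^*+z:\|z\|_*\le\varepsilon s\}$ with $\varepsilon>0$. If $s_n>1$ and $\|z_n\|_*<\varepsilon s_n$, then

$$s_{n+1}\ge(\sigma-M\delta)s_n,\qquad\|z_{n+1}\|_*\le(\varepsilon+M\delta)s_n,$$

with $M$ independent of $n$ and $\delta$. Choose $\delta$ so that $\varepsilon+M\delta<\varepsilon(\sigma-M\delta)$. Then $\sigma-M\delta>1$, and both conditions persist by induction. ∎

## 3. Main results

We first prove convergence up to the threshold, and then construct the examples beyond it.

**Theorem 3.1.** *Let $k\ge0$, $l\ge1$, $m=k+l\ge2$ and $0<\beta\le\beta_{k,l}$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone. Let $B=\partial g$, where $g$ is proper, convex and lower semicontinuous and $\operatorname{dom}B\subset C$. Let $S_1,\dots,S_k,R_2,\dots,R_l$ be proximal mappings with values in $C$, and suppose that*

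$$\Omega=(A+B)^{-1}0\cap\bigcap_iF(S_i)\cap\bigcap_jF(R_j)\ne\emptyset.$$

*Let $f:C\to H$ be a $\rho$-contraction, and let $\gamma>0$ satisfy $\gamma\rho<1$. Assume that*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$\lambda_n\in[a,b]\subset\big(0,2\alpha/(1-\beta)\big)$ and $\lambda_{n+1}-\lambda_n\to0$.*

*Then, for every $x_0\in C$, the sequence (1.5) converges strongly to the unique point $\tilde x$ with $\tilde x=P_\Omega(\gamma f(\tilde x))$.*

*Proof.* The set $\Omega$ is closed and convex and $h=\gamma f$ is a contraction, so $\tilde x$ exists and is unique. Translate the space so that $\tilde x=0$. Then replace $A$ by $A-A0$ and $B$ by $B+A0$, which does not change the iteration. Now $A0=0$, and $0$ minimizes $g$ and all the functions defining the proximal mappings. We take their minimum values to be $0$.

Put $\tau=r(\alpha/b-r/2)>0$. In Lemma 2.2, use choice (I) if $k=0$ and choice (II) if $k\ge1$. The latter is allowed because then either $(k,l)=(1,1)$ or $\beta\le1/3<\beta_*$. In all cases $m\beta\le1$.

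**Step 1. Notation.** Let $\delta\in(0,1)$, to be fixed below. Start from any index $n_0$ beyond which $|\lambda_{n+1}-\lambda_n|\le\delta$, and temporarily relabel it as $0$. Fix $N\ge0$. The letter $M$ denotes constants that depend only on $\alpha,a,b,\beta,m$.

Put $y_n=Sx_n$ for $n\ge0$. For $n\ge1$ put

$$\mu_n=\lambda_{n-1},\qquad u_n=\mu_nAy_{n-1},\qquad\xi_n=\alpha_{n-1}\big(h(x_{n-1})-y_{n-1}\big).$$

The passage from $y_{n-1}$ to $y_n$ uses the backward steps $J^B_{\mu_n},R_2,\dots,R_l,S_1,\dots,S_k$, with the averaging after the $l$-th. Let $v_n^i$ be the output of the $i$-th of them, and let $p_n^i$ be its input minus its output.

At $n=0$ these vectors are already defined for $i>l$. Set

$$u_0=0,\qquad\xi_0=x_0/r,\qquad v_0^i=\xi_0,\quad p_0^i=0\quad(1\le i\le l).$$

All vector sequences vanish for $n<0$, and $\mu_n=\lambda_0$ for $n\le0$. With $v^0=Zy-u+\xi$, we have

$$\begin{aligned}
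v^i&=v^0-\sum_{j\le i}p^j\quad(i\le l),& Ex&=rv^l,\\
v^i&=x-\sum_{l<j\le i}p^j\quad(i>l),& y&=x-\sum_{j>l}p^j.
\end{aligned}\tag{3.1}$$

Let $t^i=rE^{-1}p^i$ for $i\le l$, let $t^i=p^i$ for $i>l$, and put

$$t=\sum_{i=1}^mt^i,\qquad o^i=y+\sum_{j>i}t^j.$$

By (3.1), $o^i=rE^{-1}v^i$ for $i\le l$, and $o^i=v^i$ for $i>l$. Also $Ey+Et=rv^0$, that is,

$$y+Et=Zy-ru+r\xi. \tag{3.2}$$

Finally, set

$$D^2=|u|^2+\sum_{i=1}^m|p^i|^2,\qquad\mathcal E=\delta D^2+D|\xi|+|\xi|^2.$$

Equations (3.1) and (3.2) give

$$\|x-y\|_2\le MD,\qquad\|y-Zy\|_2\le M(D+|\xi|). \tag{3.3}$$

**Step 2. Inequalities for the individual operators.** For $j<n$, write

$$u_n-u_j=\mu_n(Ay_{n-1}-Ay_{j-1})+\epsilon_{nj},\qquad\|\epsilon_{nj}\|\le\delta(n-j)\|u_j\|/a.$$

Inverse strong monotonicity gives $\langle y_{n-1},u_n\rangle\ge(\alpha/b)\|u_n\|^2$ and

$$\langle y_{n-1}-y_{j-1},u_n-u_j\rangle\ge\frac\alpha b\|u_n-u_j\|^2-\|\epsilon_{nj}\|\Big(\|y_{n-1}-y_{j-1}\|+\frac{2\alpha}b\|u_n-u_j\|\Big).$$

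Sum these inequalities with the weights $\kappa$ and $c_{n-j}$. By Cauchy–Schwarz, (2.2) and (3.3),

$$[Zy,u]\ge\frac\alpha b|u|^2-M\mathcal E. \tag{3.4}$$

Next we claim that, if $\delta$ is small,

$$[o^i,Et^i]+\tau[v^i,p^i]\ge-M\mathcal E\qquad(1\le i\le m). \tag{3.5}$$

For $i>l$, the left side is $[v^i,Ep^i]+\tau[v^i,p^i]$. It is nonnegative by Lemma 2.1, applied to $E^TL+\tau L$.

For $i\le l$, the left side is $\sum\Gamma_{nj}\langle p^i_n,v^i_j\rangle$, with $\Gamma$ as in Lemma 2.2. Replacing $v_0^i$ by $0$ changes it by at most $MD|\xi|$. After this replacement, Lemma 2.1 applies directly if $i\ge2$.

If $i=1$, we have $p_n^1/\mu_n\in\partial g(v_n^1)$, so we use the matrix $(\mu_n\Gamma_{nj})_{0\le n,j\le N}$. Only its column sums need checking. Since $|\Gamma_{nj}|\le M(1+|n-j|)\beta^{|n-j|}$,

$$\sum_n\mu_n\Gamma_{nj}\ge a\tau\kappa-\delta\sum_n|n-j|\,|\Gamma_{nj}|\ge a\tau\kappa-M\delta.$$

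This is nonnegative for small $\delta$, which proves (3.5).

**Step 3. An energy estimate.** By (3.2), (3.4) and (2.1),

$$|y+Et|^2-|y|^2\le-2\tau|u|^2+2r[Zy,\xi]+M\mathcal E.$$

Expanding the left side and using $y=o^i-\sum_{j>i}t^j$, we find that it equals

$$2\sum_i[o^i,Et^i]+\sum_i|Et^i|^2-2\beta\sum_{i<j}[Zt^j,Et^i].$$

By (2.1), $|Zt^j|\le|Et^j|/r$. So the last two sums together are at least

$$\Big(1-\frac{(m-1)\beta}{r}\Big)\sum_i|Et^i|^2,$$

which is nonnegative because $m\beta\le1$. Hence

$$2\sum_i[o^i,Et^i]+2\tau|u|^2\le2r[Zy,\xi]+M\mathcal E. \tag{3.6}$$

For a second estimate, telescope (3.1):

$$\sum_i\big(2[v^i,p^i]+|p^i|^2\big)=|v^0|^2-|y|^2+|x|^2-|v^l|^2.$$

By (3.4) and (2.1), $|v^0|^2-|y|^2\le|u|^2+2[Zy,\xi]+M\mathcal E$. Since $x=\beta Zx+rv^l$, convexity and (2.1) give $|x|^2-|v^l|^2\le-(\beta\kappa/r)\|x_N\|^2$. Therefore

$$\frac{\beta\kappa}r\|x_N\|^2+\sum_i\big(2[v^i,p^i]+|p^i|^2\big)\le|u|^2+2[Zy,\xi]+M\mathcal E. \tag{3.7}$$

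Add $\tau$ times (3.7) to (3.6), and use (3.5). This gives

$$\frac{\tau\beta\kappa}r\|x_N\|^2+\tau D^2\le2(r+\tau)[Zy,\xi]+M\mathcal E.$$

By (2.2) and (3.3), $[Zy,\xi]$ differs from $\kappa\sum_{n=0}^{N-1}\langle x_n,\xi_{n+1}\rangle$ by at most $M\mathcal E$. Now fix $\delta$ so small that $M\delta\le\tau/4$. Young's inequality then bounds $M\mathcal E$ by $\tau D^2/2$ plus a constant multiple of $|\xi|^2$.

Return to the original indices, and put

$$\Delta_n=\sum_{i>l}\|p_n^i\|+\|u_{n+1}\|+\sum_{i\le l}\|p_{n+1}^i\|.$$

We have found constants $M_1,M_2>0$ such that, for all large $n_0$ and all $N\ge n_0$,

$$\|x_N\|^2\le M_2\|x_{n_0}\|^2+\sum_{n=n_0}^{N-1}\Big(M_1\langle x_n,\xi_{n+1}\rangle+M_2\|\xi_{n+1}\|^2-\Delta_n^2\Big). \tag{3.8}$$

**Step 4. Strong convergence.** We have

$$\|\xi_{n+1}-\alpha_n(h(x_n)-x_n)\|\le\alpha_n\Delta_n. \tag{3.9}$$

Consequently

$$\begin{aligned}
\langle x_n,\xi_{n+1}\rangle&\le\alpha_n\big(\langle h(0),x_n\rangle-(1-\gamma\rho)\|x_n\|^2+\Delta_n\|x_n\|\big),\\
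\|\xi_{n+1}\|^2&\le3\alpha_n^2\big(\|h(0)\|^2+4\|x_n\|^2+\Delta_n^2\big).
\end{aligned}$$

Put $\nu=M_1(1-\gamma\rho)/4$, and use $M_1\alpha_n\Delta_n\|x_n\|\le\Delta_n^2/4+M_1^2\alpha_n^2\|x_n\|^2$. For large $n$, the summand in (3.8) is then at most $\alpha_n(\theta_n-2\nu\|x_n\|^2)$, where

$$\theta_n=M_1\langle h(0),x_n\rangle-\nu\|x_n\|^2-\frac{\Delta_n^2}{2\alpha_n}+3M_2\alpha_n\|h(0)\|^2.$$

We show that $\limsup\theta_n\le0$. Otherwise $\theta_n$ stays above a positive constant along a subsequence. Along it, $x_n$ is bounded, $\Delta_n\to0$ and $\xi_{n+1}\to0$, and we may assume $x_n\rightharpoonup w\in C$.

The outputs of the backward steps between $x_n$ and $x_{n+1}$ also converge weakly to $w$, and the corresponding subgradients tend to $0$. Hence $0\in Bw$, and $w$ is fixed by every $S_i$ and $R_j$. Moreover $Ay_n\to0$ and

$$\alpha\|Ay_n-Aw\|^2\le\langle Ay_n-Aw,y_n-w\rangle\to0,$$

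so $Aw=0$. Thus $w\in\Omega$. Since $P_\Omega h(0)=0$, we get $\langle h(0),w\rangle\le0$, which contradicts the choice of the subsequence.

Let $\varepsilon>0$. For all large $n_0$ and all $N\ge n_0$, (3.8) now gives

$$\|x_N\|^2\le M_2\|x_{n_0}\|^2-2\nu\sum_{n=n_0}^{N-1}\alpha_n\big(\|x_n\|^2-\varepsilon\big).$$

Since $\sum\alpha_n=\infty$, we have $\|x_n\|^2\le2\varepsilon$ infinitely often. We finish with a last-index argument in the manner of Maingé [9]. For large $N$, let $n_0$ be the last such index not exceeding $N$. Then $\|x_N\|^2\le2(M_2+\nu)\varepsilon$. Hence $x_N\to0=\tilde x$. ∎

**Theorem 3.2.** *Let $k\ge0$, $l\ge1$, $m=k+l\ge2$ and $\beta_{k,l}<\beta<1$. There are operators as in Theorem 3.1, on a finite-dimensional space $H=C$, and a constant step $\lambda<2\alpha/(1-\beta)$ with the following properties.*

(1) *$A$ is linear and strongly monotone, all backward steps are projections onto polyhedral cones, and $\Omega=\{0\}$.*

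(2) *For every $f$ and $\gamma$ as in Theorem 3.1, there are $\bar\alpha>0$ and a nonempty open set of starting points from which (1.5) grows at least geometrically in norm whenever $\sup_n\alpha_n\le\bar\alpha$.*

*Proof.* We will construct cones and a matrix $V$ such that $U=\beta I+rV$ has norm less than $1$, while

$$T=\beta I+rRJ^B_1VS$$

satisfies the hypotheses of Lemma 2.3. Here $B$ is the normal cone operator of one of the cones.

To see that this suffices, take $\lambda=1$ and $A=I-V=(I-U)/r$. Then

$$\langle Ax,x\rangle=\frac r2\|Ax\|^2+\frac{\|x\|^2-\|Ux\|^2}{2r}.$$

So $A$ is strongly monotone, and it is $\alpha$-inverse strongly monotone for some $\alpha>r/2$. Thus $\Omega=\{0\}$ and $\lambda<2\alpha/r$. Since projections are nonexpansive, the sequence (1.5) satisfies

$$\|x_{n+1}-Tx_n\|\le\alpha_n\big(2\|x_n\|+\|\gamma f(0)\|\big),$$

and Lemma 2.3 gives (2).

**Case 1: $\beta>1/m$.** We use the equal-angle configuration familiar from the secant condition for cyclic systems [13]. Identify $\mathbb R^2$ with $\mathbb C$. Let the $j$-th mapping in the list $J^B_1,R_2,\dots,R_l,S_1,\dots,S_k$ be the projection onto the line $\mathbb Re^{\mathrm ij\vartheta}$. Let $V$ be multiplication by $\omega e^{-\mathrm im\vartheta}/\cos^m\vartheta$. For $\omega=1$,

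$$\|U\|^2=\beta^2+2\beta r\frac{\cos m\vartheta}{\cos^m\vartheta}+\frac{r^2}{\cos^{2m}\vartheta}=1-mr(m\beta-1)\vartheta^2+O(\vartheta^4).$$

Fix a small $\vartheta>0$, and then $\omega>1$ close to $1$, so that $\|U\|<1$. The linear mapping $RJ_1^BVS$ has rank one and multiplies $e^{\mathrm il\vartheta}$ by $\omega$. So $T$ has the eigenvalues $\beta+r\omega>1$ and $\beta$, and Lemma 2.3 applies with $\Pi=I$.

**Case 2: $(k,l)=(1,1)$ and $\beta_*<\beta\le1/2$.** Put

$$q=\frac1{\beta(3-2\beta^2)}.$$

Then $q\ge1/(3\beta)>\beta$. Also $q<1$, because

$$\beta(3-2\beta^2)-1=(1-\beta)(2\beta^2+2\beta-1)>0.$$

Hence the series

$$\pi(z)=\frac1{1-\beta^2}\sum_{j\ge1}(\beta^{j+2}-q^j)z^{j+1}$$

has nonpositive coefficients and converges uniformly on $|z|=1$. Comparing coefficients, with $1-\beta q=2\beta q(1-\beta^2)$, gives

$$(1-\beta z^{-1})\pi(z)-\frac{z^{-1}}{1-\beta z}=z-z^{-1}-\beta\,\frac{1+qz}{1-qz}. \tag{3.10}$$

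On $|z|=1$, the right side has real part at most $-\beta(1-q)/(1+q)<0$. Choose $d\ge3$ so large that the left side still has negative real part when $\pi$ is replaced by its Taylor polynomial $\pi_d$ of degree $d-1$.

Let $e_0,\dots,e_{d-1}$ be the standard basis of $\mathbb R^d$, and let $\Pi e_j=e_{j+1}$, with indices modulo $d$. The circulant matrix $G=\pi_d(\Pi)$ has zero diagonal and nonpositive entries. Put

$$Y=(I-\beta\Pi^{-1})G-(I-\beta\Pi)^{-1}\Pi^{-1}.$$

This matrix is normal and its eigenvalues have negative real parts, so $Y+Y^T$ is negative definite. This remains true after we subtract a small positive constant from every off-diagonal entry of $G$. We may therefore assume that all these entries are strictly negative.

For small $\varepsilon>0$ and $\sigma$ near $1$, define

$$W=(\sigma\Pi-\beta I)(I+\varepsilon G),\qquad V=\frac1r\Big(W-\varepsilon(W^T)^{-1}\Pi^{-1}\Big).$$

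At $\sigma=1$ we have $(W^T)^{-1}=\Pi(I-\beta\Pi)^{-1}+O(\varepsilon)$. Hence

$$U=\Pi\big(I+\varepsilon Y+O(\varepsilon^2)\big),\qquad U^TU=I+\varepsilon(Y+Y^T)+O(\varepsilon^2).$$

Thus $\|U\|<1$ if we first take $\varepsilon$ small and then take $\sigma>1$ close enough to $1$.

Define the cones and mappings

$$K_1=\mathbb R^d_+,\qquad K_2=W\mathbb R^d_+,\qquad S=P_{K_1},\qquad J_1^B=P_{K_2}.$$

Both cones are invariant under $\Pi$, and $V$ is circulant. So $T$ is positively homogeneous and commutes with $\Pi$.

The vector $x^*=(I+\varepsilon G)e_0$ has zeroth coordinate $1$, and all its other coordinates are negative. Hence $Sx=\langle x,e_0\rangle e_0$ near $x^*$. Moreover,

$$\langle rVe_0-We_0,We_j\rangle=-\varepsilon\langle e_{d-1},e_j\rangle\le0,$$

with equality for $j=0$. This shows that $P_{K_2}(rVe_0)=We_0$. So near $x^*$,

$$\Pi^{-1}Tx=Qx:=\Pi^{-1}\big(\beta x+\langle x,e_0\rangle We_0\big).$$

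Since $We_0=(\sigma\Pi-\beta I)x^*$, we get $Qx^*=\sigma x^*$.

Finally, at $\varepsilon=0$ and $\sigma=1$ we have $Qe_0=e_0$ and $Qe_j=\beta e_{j-1}$ for $1\le j<d$. The eigenvalues are then $1,0,\dots,0$. By continuity, for small $\varepsilon$ and $\sigma-1$, the $d-1$ eigenvalues other than $\sigma$ have modulus less than $1$. Lemma 2.3 applies. ∎

Taking $(k,l)=(1,1)$ in the two theorems gives the announced threshold.

**Corollary 3.3.** *Let $\beta_n\equiv\beta\in(0,1)$. Algorithm (1.3) converges strongly for every solvable problem (1.1) with proximal $S$ and subdifferential $B$, every starting point, and all $f,\gamma,\alpha_n,\lambda_n$ as in Theorem 3.1, if and only if $\beta\le(\sqrt3-1)/2$.*

**Corollary 3.4.** *Let $\beta_n\equiv\beta\in(0,1)$. Algorithm (1.2) converges strongly to $P_\Omega\bar x$ for every solvable problem (1.1) with proximal $S$ and subdifferential $B$, all $x_0,\bar x\in C$, and all parameters satisfying (i) and (ii), if and only if $\beta\le1/2$.*

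*Proof.* Let $\beta\le1/2$. Follow the proof of Theorem 3.1 with $(k,l)=(0,2)$, $y=x$ and $h\equiv\bar x$, taking the mapping $S$ of (1.2) as $R_2$. With $w_n=J^B_{\lambda_n}(x_n-u_{n+1})$, redefine

$$\xi_{n+1}=\alpha_n(\bar x-w_n),\qquad p^1_{n+1}=x_n-u_{n+1}-w_n,\qquad v^1_{n+1}=w_n+\xi_{n+1}.$$

Then (3.1) and (3.9) still hold, and $p_n^1/\mu_n\in\partial g(v_n^1-\xi_n)$. In the proof of (3.5) for $i=1$, replace $v^1$ by $v^1-\xi$, at a cost of at most $MD|\xi|$. The rest is unchanged.

For $\beta>1/2$, use Case 1 of Theorem 3.2. The sequence (1.2) satisfies $\|x_{n+1}-Tx_n\|\le\alpha_n(\|\bar x\|+\|V\|\|x_n\|)$, so Lemma 2.3 applies when $\sup_n\alpha_n$ is small. ∎

**Corollary 3.5.** *If $(k,l)=(1,1)$ and the proximal mapping $S$ is affine, then Theorem 3.1 holds for $0<\beta\le1/2$.*

*Proof.* Use choice (I). Only (3.5) for $i=2$ needs a new argument. After the normalization, $S$ is a linear nonexpansive gradient of a convex function. It is therefore self-adjoint, with $0\le S\le I$. For $z_n=(S(I-S))^{1/2}x_n$, the left side of (3.5) is $[z,Ez]+\tau|z|^2$, which is nonnegative by (2.1). ∎

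**Remark 3.6.** At $\beta=1/2$, dimension five suffices in Case 2. With $d=5$ and $G=-\frac{68}{93}\Pi^2$, one finds $Y+Y^T=-\frac2{93}(5I+43\,\mathbf 1\mathbf 1^T)$, and the construction continues as above.

**Remark 3.7.** No constant weight guarantees convergence for a step $\lambda>2\alpha m/(m-1)$. Indeed, write $\lambda=2\alpha/(1-\beta')$ with $\beta'>1/m$, take $V$ from Case 1 for $\beta'$, and set $A=(I-V)/\lambda$. Then $A$ is $\alpha$-inverse strongly monotone, and $T$ has an eigenvalue greater than $1$ for every $\beta\in(0,1)$. So, for $(k,l)\ne(1,1)$, the weight $1/m$ gives the largest possible open interval of steps. We have not determined the exact step range for $\beta>\beta_{k,l}$, and we have not treated variable weights.

## 4. Applications

We conclude with minimum norm fixed points under two convex constraints. A mapping $V:H\to H$ is a *$\chi$-strict pseudocontraction*, where $0\le\chi<1$, if

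$$\|Vx-Vy\|^2\le\|x-y\|^2+\chi\|(I-V)x-(I-V)y\|^2\qquad(x,y\in H).$$

Equivalently, $I-V$ is $\frac{1-\chi}2$-inverse strongly monotone. The condition of Browder and Petryshyn [2] for iterating $\beta I+(1-\beta)V$ is $\chi<\beta<1$. The next theorem shows when this condition survives the insertion of two projections.

**Theorem 4.1.** *Let $V$ be a $\chi$-strict pseudocontraction, and let $K_1,K_2$ be closed convex sets with $F(V)\cap K_1\cap K_2\ne\emptyset$. Let $\chi<\beta<1$, and let $\{\alpha_n\}$ satisfy (i). Consider*

$$x_{n+1}=\beta x_n+(1-\beta)P_{K_2}(V-\alpha_nI)P_{K_1}x_n, \tag{4.1}$$

$$x_{n+1}=\beta x_n+(1-\beta)P_{K_1}P_{K_2}(V-\alpha_nI)x_n. \tag{4.2}$$

*The sequence (4.1) converges strongly to the minimum norm element of $F(V)\cap K_1\cap K_2$ if $\beta\le(\sqrt3-1)/2$. The sequence (4.2) does so if $\beta\le1/2$. For each larger $\beta$, the respective statement fails for some $\chi<\beta$, a linear $V$ and two polyhedral cones.*

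*Proof.* Take $C=H$, $A=I-V$, $\lambda_n=1$ and $f=0$, and let $B$ be the normal cone operator of $K_2$. Condition (ii) becomes $\chi<\beta$.

If $z\in F(V)\cap K_2$ and $x\in(A+B)^{-1}0$, then $\alpha\|Ax\|^2\le\langle Ax,x-z\rangle\le0$. Hence $\Omega=F(V)\cap K_1\cap K_2$, and Theorem 3.1 gives both convergence statements.

The counterexamples are those of Theorem 3.2, with $\chi=\max\{0,1-2\alpha\}<\beta$. ∎

## References

[1] S. Bartz, M. N. Dao, H. M. Phan, *Conical averagedness and convergence analysis of fixed point algorithms*, J. Global Optim. 82 (2022); arXiv:1910.14185.

[2] F. E. Browder, W. V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl. 20 (1967), 197–228.

[3] A. Cegielski, *Strict pseudocontractions and demicontractions, their properties and applications*, arXiv:2307.07337.

[4] P. Giselsson, W. M. Moursi, *On compositions of special cases of Lipschitz continuous operators*, Fixed Point Theory Algorithms Sci. Eng. (2021), Article 25.

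[5] B. Goujaud, A. Taylor, A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[6] A. Kharitenko, C. W. Scherer, *On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities*, arXiv:2210.14992.

[7] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. 26 (2016), 57–95.

[8] P. Li, S. M. Kang, L.-J. Zhu, *Visco-resolvent algorithms for monotone operators and nonexpansive mappings*, J. Nonlinear Sci. Appl. 7 (2014), 325–344.

[9] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. 16 (2008), 899–912.

[10] M. G. Safonov, V. V. Kulkarni, *Zames–Falb multipliers for MIMO nonlinearities*, Internat. J. Robust Nonlinear Control 10 (2000), 1025–1038.

[11] M. Santamaria, *Sharp convergence of extended Douglas–Rachford splitting with variable relaxation*, arXiv:2611.29137.

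[12] P. Seiler, J. Carrasco, *Construction of periodic counterexamples to the discrete-time Kalman conjecture*, arXiv:2009.02468.

[13] E. D. Sontag, *Passivity gains and the "secant condition" for stability*, Systems Control Lett. 55 (2006), 177–183.

[14] S. Takahashi, W. Takahashi, M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. 147 (2010), 27–41.

[15] J. C. Willems, R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Trans. Automat. Control 13 (1968), 539–549.

[16] G. Zames, P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control 6 (1968), 89–108.
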